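# A short proof of residual bootstrap consistency for the empirical distribution function of Nadaraya–Watson residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer (2006) proved that the classical residual bootstrap is consistent for the smoothed empirical distribution function of Nadaraya–Watson residuals in homoscedastic regression with one covariate. We give a short, self-contained proof. A single proposition is applied first to the data and then to the bootstrap data. No auxiliary smooth bootstrap, chaining argument or derivative of a regression estimator is needed. We assume a Lipschitz regression function, positive Lipschitz design and error densities, four error moments, and a symmetric, compactly supported kernel of bounded variation. The regression bandwidth satisfies $nh_n^4\to0$ and $nh_n^3/(\log n)^5\to\infty$. The bandwidth used to smooth the distribution function only has to satisfy $nb_n^4\to0$, and the unsmoothed version is covered too.

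AMS Classification: 62G09, 62G08, 62G30

Keywords and Phrases: error distribution, leave-block-out argument, nonparametric regression, residual bootstrap

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs that follow the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are centered, independent of the covariates, and have distribution function $F$ and density $f$. A kernel estimator $\hat m$ with bandwidth $h_n$ yields residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$ and two estimators of $F$,

$$\hat F_n(y)=\frac1n\sum_{i=1}^n I\{\hat\varepsilon_i\le y\},\qquad \overline F_n(y)=\frac1n\sum_{i=1}^n L\Big(\frac{y-\hat\varepsilon_i}{b_n}\Big). \tag{1.2}$$

Here $L$ is a distribution function and $b_n$ is a second bandwidth. Gaussian limits for estimators of these two types were obtained by Akritas and Van Keilegom (2001) and by Müller, Schick and Wefelmeyer (2004), respectively. The limit involves $f$, so critical values are usually found by resampling.

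Koul and Lahiri (1994), for linear models, and Neumeyer (2009), for model (1.1), justified a bootstrap that draws errors from a smoothed residual distribution. The classical residual bootstrap draws from the centered residuals themselves. Its consistency for $\overline F_n$ is the main result, Theorem 3.2, of Neumeyer (2006). Her proof adds artificial noise to the bootstrap errors and adapts the argument for the smooth bootstrap, which requires Hölder bounds on the derivative of the bootstrap regression estimator. The noise is then removed by a Taylor expansion of high order. Neumeyer and Van Keilegom (2019), the closest later work we know of, showed that the classical bootstrap is also consistent for $\hat F_n$. They too compare it with the smooth bootstrap, whose limit they take from Neumeyer (2009).

We prove Neumeyer's theorem without using any of these results. The argument has two ingredients.

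First, the error distribution $H$ need not have a density. It is enough that, uniformly in $y$ and $t$,

$$|H(y+t)-H(y)-tf(y)|\le Mt^2+o_p(n^{-1/2}).$$

A step function can have this property, and the empirical distribution function of the residuals inherits it from $H$. One expansion therefore serves for both the data and the bootstrap data. The same property makes the smoothing in (1.2) negligible.

Second, we handle the dependence between an error and its fitted value by dividing the sample into somewhat more than $1/h_n$ interlaced blocks. One block changes the fit by only $o_p(n^{-1/2})$. Once that contribution is removed, the errors in the block are independent of the fit, and a maximal inequality for finitely many sums suffices.

Several of the tools are borrowed. Local linearity of empirical distribution functions goes back to Bahadur (1966). Leaving out a block to gain independence is the idea of sample splitting and cross-fitting [Schick (1986), Chernozhukov et al. (2018)], although here it occurs only in the proof. Our restriction on the number of blocks has the same form as the condition $p^3\log^2p/n\to0$ of Chen and Lockhart (2001) for linear models with $p$ parameters. Quantile coupling of bootstrap errors is used by Bickel and Freedman (1981) and by Neumeyer and Van Keilegom (2019). Lemma A.2 is a version of the offset symmetrization bound of Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2016), and we include its proof. The only limit theorems we quote are the central limit theorem and Donsker's theorem for the uniform empirical process.

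Section 2 contains the assumptions, the basic proposition and its consequence for the original sample. Section 3 states the bootstrap theorem. The proposition and the bootstrap theorem are proved in the appendix. Heteroscedastic models are not treated.

## 2 Assumptions and first results

Write $h=h_n$, and let $\|\cdot\|$ be the supremum norm. At the design points the Nadaraya–Watson estimator is

$$\hat m(X_i)=\sum_{j=1}^n w_{ij}Y_j,\qquad w_{ij}=\frac{K((X_j-X_i)/h)}{nh\hat f_X(X_i)},\qquad \hat f_X(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{X_j-x}{h}\Big). \tag{2.1}$$

The denominators are positive with probability tending to one (Lemma A.1). Otherwise the weights may be defined arbitrarily. We work under these conditions.

**A2.1** The $X_i$ are i.i.d. on $[0,1]$, with a density $f_X$ that is Lipschitz and bounded away from zero there. The function $m$ is Lipschitz.

**A2.2** The $\varepsilon_i$ are i.i.d. and independent of the design, with mean zero, variance $\sigma^2$ and finite fourth moment. Their density $f$ is positive, bounded and Lipschitz.

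**A2.3** $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

**A2.4** $nh^4\to0$ and $nh^3/(\log n)^5\to\infty$.

**A2.5** $L$ is a distribution function with mean zero and finite variance, $b_n>0$, and $nb_n^4\to0$.

**Remark 2.1** These conditions follow from the hypotheses of Theorem 3.2 in Neumeyer (2006). We read her smoothness assumption on $m$, which is stated on $(0,1)$, as including a bounded first derivative. Her proof relies on this reading for the uniform bias bound in her display (A.2). Her conditions $nh^4\to0$ and $nh^{3+\alpha}\to\infty$ give $nh^3\ge n^{\alpha/4}$ for large $n$, and hence our A2.4. We need no derivatives of $L$ (her A3.1), no lower bound on $b_n$ or relation between the two bandwidths (her A3.2), and no moments beyond the fourth (her A3.3). ■

For a distribution function $H$ and a constant $M>0$, put

$$R_M(H)=\sup_{y,t\in\mathbb R}\big\{|H(y+t)-H(y)-tf(y)|-Mt^2\big\}\ \ge0 .$$

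We call a sequence $H=H_n$ of random distribution functions *almost smooth* if $R_M(H)=o_p(n^{-1/2})$ for some $M$. Since $f$ is Lipschitz, $F$ is almost smooth. The property survives a uniform perturbation of order $o_p(n^{-1/2})$. Under A2.5 it implies

$$\sup_y\Big|\int H(y-b_nu)\,dL(u)-H(y)\Big|\le R_M(H)+Mb_n^2\int u^2\,dL(u)=o_p(n^{-1/2}). \tag{2.2}$$

The following setting covers both the original and the bootstrap experiment. Let the design, a distribution function $H$ and numbers $g_1,\dots,g_n$ be measurable with respect to a $\sigma$-field $\mathcal F_n$. Both $H$ and the $g_i$ may depend on $n$. Let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$ and independent of $\mathcal F_n$. With $H^{-1}$ the quantile function, define errors, residuals and their empirical distribution function by

$$e_i=H^{-1}(U_i),\qquad \hat e_i=g_i+e_i-\sum_{j=1}^nw_{ij}(g_j+e_j),\qquad \hat H(y)=\frac1n\sum_{i=1}^nI\{\hat e_i\le y\}.$$

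Further, set

$$\alpha_n(u)=\frac1{\sqrt n}\sum_{i=1}^n(I\{U_i\le u\}-u),\qquad G_n^H(y)=\alpha_n(H(y))+\frac{f(y)}{\sqrt n}\sum_{i=1}^nH^{-1}(U_i).$$

By Donsker's theorem, $\alpha_n$ converges weakly to a Brownian bridge. In particular,

$$\|\alpha_n\|=O_p(1),\qquad \sup_{|u-v|\le\delta_n}|\alpha_n(u)-\alpha_n(v)|=o_p(1)\quad\text{whenever }\delta_n=o_p(1). \tag{2.3}$$

**Proposition 2.2** *Assume A2.1–4, and suppose that*

- (a) $\int t\,dH(t)=0$ *and* $\int t^4\,dH(t)=O_p(1)$;
- (b) $H$ *is almost smooth;*
- (c) $\max\{|g_i-g_j|:|X_i-X_j|\le h\}=O_p(h)$.

*Then*

- (i) $\max_i|\hat e_i-e_i|=O_p(h)$ *and* $n^{-1}\sum_i\hat e_i=o_p(n^{-1/2})$;
- (ii) $\|\sqrt n(\hat H-H)-G_n^H\|=o_p(1)$;
- (iii) $\hat H$ *is almost smooth.*

The proof is in section A.2. A first application recovers the known limit for the original sample. Weak convergence is understood in $\ell^\infty(\mathbb R)$, as in van der Vaart and Wellner (1996).

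**Theorem 2.3** *In model (1.1) under A2.1–5, both $\sqrt n(\hat F_n-F)$ and $\sqrt n(\overline F_n-F)$ converge weakly to the centered Gaussian process $G$ with*

$$\operatorname{Cov}(G(y),G(z))=F(y\wedge z)-F(y)F(z)+\sigma^2f(y)f(z)+f(y)\gamma(z)+f(z)\gamma(y),$$

*where $\gamma(y)=E[\varepsilon_1I\{\varepsilon_1\le y\}]$.*

**Proof.** Apply Proposition 2.2 with

$$\mathcal F_n=\sigma(X_1,\dots,X_n),\qquad H=F,\qquad g_i=m(X_i),\qquad U_i=F(\varepsilon_i). \tag{2.4}$$

Then $e_i=\varepsilon_i$ and $\hat H=\hat F_n$. Since $\overline F_n(y)=\int\hat F_n(y-b_nu)\,dL(u)$, parts (ii) and (iii) together with (2.2) show that both processes equal $G_n^F+o_p(1)$ uniformly.

Now $G_n^F$ is a normalized sum of independent copies of $I\{\varepsilon_1\le y\}-F(y)+f(y)\varepsilon_1$, which has the stated covariance. Its finite-dimensional distributions converge by the central limit theorem. It is asymptotically tight, being the sum of $\alpha_n\circ F$ and an $O_p(1)$ multiple of the bounded function $f$. Hence $G_n^F$ converges weakly to $G$. □

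## 3 Residual bootstrap

Let $\mathcal Y_n$ be the original sample. Let $\tilde F_n$ be the empirical distribution function of the centered residuals

$$\tilde\varepsilon_i=\hat\varepsilon_i-\hat\mu,\qquad \hat\mu=\frac1n\sum_{j=1}^n\hat\varepsilon_j .$$

(Neumeyer writes $\hat{\tilde F}_n$ for this function.) Given $\mathcal Y_n$, draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\tilde F_n$. The bootstrap observations and residuals are

$$Y_i^*=\hat m(X_i)+\varepsilon_i^*,\qquad \hat\varepsilon_i^*=Y_i^*-\sum_{j=1}^nw_{ij}Y_j^* .$$

Define $\hat F_n^*$ and $\overline F_n^*$ by (1.2), with $\hat\varepsilon_i^*$ in place of $\hat\varepsilon_i$.

As usual, a process $S_n^*$ is said to converge weakly to $G$ conditionally on $\mathcal Y_n$, in probability, if

$$\sup_{\phi\in BL_1}\big|E[\phi(S_n^*)\mid\mathcal Y_n]-E\phi(G)\big|=o_p(1). \tag{3.1}$$

Here $BL_1$ is the set of functions $\ell^\infty(\mathbb R)\to[-1,1]$ with Lipschitz constant at most one.

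**Theorem 3.1** *In model (1.1) under A2.1–5, each of the processes*

$$\sqrt n(\overline F_n^*-\tilde F_n)\qquad\text{and}\qquad\sqrt n(\hat F_n^*-\tilde F_n)$$

*converges weakly to the process $G$ of Theorem 2.3, conditionally on $\mathcal Y_n$, in probability.*

The proof, in section A.3, is a second application of Proposition 2.2.

**Remark 3.2** By Remark 2.1, the statement about $\overline F_n^*$ contains Theorem 3.2 of Neumeyer (2006). The statement about $\hat F_n^*$ is the conclusion of Neumeyer and Van Keilegom (2019) for nonparametric regression, obtained here under A2.1–4. By (A.8) below, either process may also be centered at $\hat F_n$. ■

## A Proofs

### A.1 Preliminaries

The first lemma shows that the weight matrix is nearly symmetric.

**Lemma A.1** *Under A2.1, A2.3 and A2.4 there is a constant $C$ such that, with probability tending to one, the following hold: $\hat f_X\ge1/C$ on $[0,1]$, all $w_{ij}\le C/(nh)$, and every interval of length $2h$ contains at most $Cnh$ design points. On this event the column sums $c_j=\sum_iw_{ij}$ are at most $C^2$. Moreover,*

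$$A_n:=\sum_{i,j}|w_{ij}-w_{ji}|=o_p(\sqrt n/h).$$

**Proof.** Let $\eta_n$ be the supremum of $|n^{-1}\#\{i:X_i\in J\}-P(X_1\in J)|$ over intervals $J$ of length at most $2h$. By (2.3), applied to the probability transforms of the $X_i$, we have $\eta_n=o_p(n^{-1/2})=o_p(h)$. This bounds the number of points in an interval.

Since $K$ has bounded variation, integration by parts gives $\|\hat f_X-E\hat f_X\|=O(\eta_n/h)$. For $h\le1/2$, the mean $E\hat f_X(x)=\int K(u)f_X(x+hu)\,du$ is at least $\frac12\inf_{[0,1]}f_X$ on $[0,1]$, and it equals $f_X(x)+O(h)$ on $[h,1-h]$. The bounds on $\hat f_X$, $w_{ij}$ and $c_j$ follow.

By the symmetry of $K$,

$$|w_{ij}-w_{ji}|=w_{ij}\,\frac{|\hat f_X(X_j)-\hat f_X(X_i)|}{\hat f_X(X_j)} .$$

If $X_i\in[2h,1-2h]$, the sum over $j$ is therefore $O(h+\eta_n/h)$. For each of the at most $2Cnh$ other indices $i$, it is at most $1+C^2$. Thus $A_n=O_p(nh+n\eta_n/h)$, which is $o_p(\sqrt n/h)$ because $\sqrt nh^2\to0$. □

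**Lemma A.2** *Let $\zeta_1,\dots,\zeta_p$ be independent square-integrable processes on a countable set $\Theta$. Suppose that, in every realization, the vector $(\zeta_j(\theta))_{j\le p}$ takes at most $N$ values as $\theta$ varies. For every $\lambda>0$ there is a random variable $Z\ge0$ with $EZ\le\lambda^{-1}\log(2N^2+1)$ such that, for all $\theta$,*

$$\Big|\sum_j\big(\zeta_j(\theta)-E\zeta_j(\theta)\big)\Big|\le Z+\lambda\sum_j\big(\zeta_j(\theta)^2+E[\zeta_j(\theta)^2]\big).$$

**Proof.** Let $Z$ be the smallest nonnegative number for which the inequality holds. Take independent copies $\zeta_j'$ and independent uniform signs $s_j$. By Jensen's inequality, and because exchanging $\zeta_j$ and $\zeta_j'$ preserves the joint law,

$$EZ\le E\sup_\theta\Big(\Big|\sum_js_j(\zeta_j-\zeta_j')(\theta)\Big|-\lambda\sum_j(\zeta_j^2+\zeta_j'^2)(\theta)\Big)_+ .$$

Given $\zeta$ and $\zeta'$, the supremum is a maximum of at most $2N^2+1$ variables of the form $T=\sum_js_jx_j-\lambda v$ with $\sum_jx_j^2\le2v$. Each satisfies $Ee^{\lambda T}\le1$, since $\cosh x\le e^{x^2/2}$. Hence $E\max T\le\lambda^{-1}\log E\sum e^{\lambda T}\le\lambda^{-1}\log(2N^2+1)$. □

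**Lemma A.3** *Let $B\subset\{1,\dots,n\}$ with $n\ge2$. Let $e_i$, $i\in B$, be i.i.d. with an arbitrary distribution function $H$, and put $\xi_i(y)=I\{e_i\le y\}-H(y)$. Fix real numbers $a_i,a_i'$ and $0<\lambda\le1/2$. There is a random variable $Z\ge0$ with $EZ\le C_1\lambda^{-1}\log n$, where $C_1$ is universal, such that for all $s,t\in\mathbb R$,*

$$\Big|\sum_{i\in B}\big(\xi_i(s+a_i)-\xi_i(t+a_i')\big)\Big|\le Z+4\lambda\sum_{i\in B}|H(s+a_i)-H(t+a_i')| .$$

**Proof.** By right continuity we may restrict $(s,t)$ to $\mathbb Q^2$. The vector of indicators $\zeta_i=I\{t+a_i'<e_i\le s+a_i\}$ takes at most $(n+1)^2$ values. Put $T=|\sum_i(\zeta_i-E\zeta_i)|$. Since $\zeta_i^2=\zeta_i$, Lemma A.2 provides a variable $Z_1$ with

$$T\le Z_1+\lambda\Big(T+2\sum_iE\zeta_i\Big),\qquad\text{so}\qquad T\le2Z_1+4\lambda\sum_iE\zeta_i .$$

Add the corresponding bound for the indicators $I\{s+a_i<e_i\le t+a_i'\}$. □

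### A.2 Proof of Proposition 2.2

We work on the event of Lemma A.1, which belongs to $\mathcal F_n$, and write $E_n$ for expectation given $\mathcal F_n$. By Markov's inequality, an $O_p$ or $o_p$ bound for $E_nT$ with $T\ge0$ implies the same bound for $T$. The symbol $\lesssim$ hides an $\mathcal F_n$-measurable factor of order $O_p(1)$ that is the same for all indices and blocks.

Let $R=R_M(H)=o_p(n^{-1/2})$ as in (b). Considering $|s-t|\le1$ and $|s-t|>1$ separately gives

$$|H(s)-H(t)|\le\omega(|s-t|),\qquad\text{where }\ \omega(d)=R+(\|f\|+M+1)\,d. \tag{A.1}$$

The rows of $(w_{ij})$ sum to one, so

$$\Delta_i:=e_i-\hat e_i=\beta_i+\sum_jw_{ij}e_j,\qquad \beta_i=\sum_jw_{ij}(g_j-g_i).$$

By (c), $\max_i|\beta_i|=O_p(h)$. With $\xi_i(y)=I\{e_i\le y\}-H(y)$ we have

$$n\hat H(y)=\sum_iH(y+\Delta_i)+\sum_i\xi_i(y+\Delta_i). \tag{A.2}$$

**Step 1: the influence of one block.** Let $k$ be an integer with $1\le k\le nh^2$. Divide the indices into $k$ blocks according to the rank of $X_i$ modulo $k$. We show that every block $B$ satisfies

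$$E_n\rho_B\lesssim\sqrt{\frac{\log n}{nhk}},\qquad\text{where }\ \rho_B=\max_{i\le n}\Big|\sum_{j\in B}w_{ij}e_j\Big|. \tag{A.3}$$

Let $Q_l$ be the sum of $e_j^2$ over those $j\in B$ with $X_j\in[lh,(l+1)h)$. The design points in an interval have consecutive ranks, so $Q_l$ has at most $Cnh/k+1$ terms. By (a) and $k\le nh^2$,

$$E_n\max_lQ_l\le\max_lE_nQ_l+\Big(\sum_l\operatorname{Var}(Q_l\mid\mathcal F_n)\Big)^{1/2}\lesssim\frac{nh}k+\sqrt{\frac nk}\le\frac{2nh}k .$$

A window $[X_i-h,X_i+h]$ meets at most three of these intervals. Hence $E_n\max_i\sum_{j\in B}w_{ij}^2e_j^2\lesssim1/(nhk)$. Lemma A.2, with $\zeta_j(i)=w_{ij}e_j$ and $N=n$, now gives

$$E_n\rho_B\lesssim\frac{\log n}{\lambda}+\frac{\lambda}{nhk}.$$

The choice $\lambda=\sqrt{nhk\log n}$ proves (A.3).

For $k=1$, this says that $\rho=\max_i|\sum_{j=1}^nw_{ij}e_j|$ satisfies

$$E_n\rho\lesssim\sqrt{\frac{\log n}{nh}}=o(h). \tag{A.4}$$

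Thus $\max_i|\Delta_i|=O_p(h)$, which is the first part of (i).

**Step 2: the first sum in (A.2).** Exchanging $i$ and $j$, and using (c) and Lemma A.1, we get

$$\sum_i\beta_i=\frac12\sum_{i,j}(w_{ij}-w_{ji})(g_j-g_i)=O_p(h)A_n=o_p(\sqrt n).$$

The numbers $c_j-1=\sum_i(w_{ij}-w_{ji})$ are bounded, so

$$E_n\Big(\sum_j(c_j-1)e_j\Big)^2\lesssim\sum_j|c_j-1|\le A_n=o_p(n).$$

Consequently $\sum_i\Delta_i=\sum_i\beta_i+\sum_jc_je_j=\sum_je_j+o_p(\sqrt n)$, which completes (i). Also $nR+M\sum_i\Delta_i^2=nR+O_p(nh^2)=o_p(\sqrt n)$. Therefore (b) gives, uniformly in $y$,

$$\sum_iH(y+\Delta_i)=nH(y)+f(y)\sum_ie_i+o_p(\sqrt n). \tag{A.5}$$

**Step 3: the second sum in (A.2).** Since $nh^3/(\log n)^5\to\infty$, we can choose integers $k=k_n$ with

$$\frac{hk}{\log n}\to\infty,\qquad\frac{k^3(\log n)^2}{n}\to0. \tag{A.6}$$

For large $n$ we have $4\le k\le n^{1/3}\le nh^2$, so Step 1 applies.

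Fix a block $B$. For $i\in B$ put $a_i=\beta_i+\sum_{j\notin B}w_{ij}e_j$. Then $|\Delta_i-a_i|\le\rho_B$ and $|a_i-\beta_i|\le\rho+\rho_B$. Monotonicity and (A.1) give

$$\xi_i(y-\rho_B+a_i)-\omega(2\rho_B)\ \le\ \xi_i(y+\Delta_i)\ \le\ \xi_i(y+\rho_B+a_i)+\omega(2\rho_B).$$

Condition on $\mathcal F_n$ and on $(U_j)_{j\notin B}$. Then the $a_i$ and $\beta_i$ are fixed, while the $e_i$, $i\in B$, are still i.i.d. with distribution function $H$. Apply Lemma A.3 with $a_i'=\beta_i$ and $\lambda=k^{-1/2}$. Its bound holds for all $(s,t)$ simultaneously, so we may insert $s=y\pm\rho_B$ and $t=y$, even though $\rho_B$ depends on the errors in $B$. This yields

$$\sup_y\Big|\sum_{i\in B}\big(\xi_i(y+\Delta_i)-\xi_i(y+\beta_i)\big)\Big|\le Z_B+|B|\,\omega(2\rho_B)+\frac{4|B|}{\sqrt k}\,\omega(\rho+2\rho_B),$$

with $E_nZ_B\le C_1\sqrt k\log n$. Sum over the $k$ blocks. By (A.3), (A.4) and (A.6),

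$$E_n\sup_y\Big|\sum_{i=1}^n\big(\xi_i(y+\Delta_i)-\xi_i(y+\beta_i)\big)\Big|\lesssim k^{3/2}\log n+nR+\sqrt{\frac{n\log n}{hk}}=o_p(\sqrt n).$$

The remaining shifts $\beta_i$ are $\mathcal F_n$-measurable, so no blocks are needed to remove them. Lemma A.3 for the whole sample, with $a_i=\beta_i$, $a_i'=0$ and $\lambda=n^{-1/4}$, gives

$$E_n\sup_y\Big|\sum_{i=1}^n\big(\xi_i(y+\beta_i)-\xi_i(y)\big)\Big|\lesssim n^{1/4}\log n+n^{3/4}(R+h)=o_p(\sqrt n).$$

Finally, $e_i\le y$ is equivalent to $U_i\le H(y)$. Hence, uniformly in $y$,

$$\sum_i\xi_i(y+\Delta_i)=\sqrt n\,\alpha_n(H(y))+o_p(\sqrt n). \tag{A.7}$$

Inserting (A.5) and (A.7) into (A.2) proves (ii).

**Step 4: almost smoothness of $\hat H$.** Put $D=\hat H-H$. By (a), $n^{-1/2}\sum_ie_i=O_p(1)$, so (ii) gives $\|D\|=O_p(n^{-1/2})$.

For $|t|\le n^{-1/8}$, part (ii), (A.1), (2.3) and the Lipschitz continuity of $f$ show that $D(y+t)-D(y)=o_p(n^{-1/2})$ uniformly. For $|t|>n^{-1/8}$, we have $|D(y+t)-D(y)|\le t^2$ on the event $2\|D\|\le n^{-1/4}$, whose probability tends to one. Therefore $R_{M+1}(\hat H)\le R+o_p(n^{-1/2})$, which is (iii). □

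### A.3 Proof of Theorem 3.1

Assertion (3.1) concerns only the conditional law of the bootstrap sample. We may therefore take $\varepsilon_i^*=\tilde F_n^{-1}(U_i)$, where the $U_i$ are now new uniform variables independent of $\mathcal Y_n$. We apply Proposition 2.2 with

$$\mathcal F_n=\sigma(\mathcal Y_n),\qquad H=\tilde F_n,\qquad g_i=\hat m(X_i),$$

for which $\hat H=\hat F_n^*$.

The hypotheses follow from the first application (2.4). It showed that $\max_i|\hat\varepsilon_i-\varepsilon_i|=O_p(h)$, that $\hat\mu=o_p(n^{-1/2})$, and that $\hat F_n$ is almost smooth.

- Condition (a) holds because $\tilde F_n$ is centered, $\max_i|\tilde\varepsilon_i-\varepsilon_i|=o_p(1)$ and $E\varepsilon_1^4<\infty$.
- Condition (b) holds because $\tilde F_n(y)=\hat F_n(y+\hat\mu)$, so that almost smoothness of $\hat F_n$ gives

$$\|\tilde F_n-\hat F_n\|=o_p(n^{-1/2}). \tag{A.8}$$

- Condition (c) holds because $\hat m(X_i)=m(X_i)+\varepsilon_i-\hat\varepsilon_i$ and $m$ is Lipschitz.

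Part (iii) and (2.2) now give $\|\overline F_n^*-\hat F_n^*\|=o_p(n^{-1/2})$. Let $S_n^*$ be either process in the theorem. By part (ii),

$$\|S_n^*-G_n^{\tilde F_n}\|=o_p(1).$$

It remains to replace $\tilde F_n$ by $F$. By (A.8) and Theorem 2.3, $\|\tilde F_n-F\|=o_p(1)$. Hence $\|\alpha_n\circ\tilde F_n-\alpha_n\circ F\|=o_p(1)$ by (2.3). For the other summand of $G_n^{\tilde F_n}$, put $q_n=\tilde F_n^{-1}-F^{-1}$. Both distributions are centered, so

$$E\Big[\Big(\frac1{\sqrt n}\sum_iq_n(U_i)\Big)^2\ \Big|\ \mathcal Y_n\Big]=\int_0^1q_n(u)^2\,du .$$

Fix $\kappa\in(0,1/2)$. Since $F^{-1}$ is continuous and $\|\tilde F_n-F\|=o_p(1)$, the function $q_n$ tends to zero uniformly on $[\kappa,1-\kappa]$, in probability. By the Cauchy–Schwarz inequality, the rest of the integral is at most $(2\kappa\int_0^1q_n^4)^{1/2}$, and $\int_0^1q_n^4=O_p(1)$ by (a). As $\kappa$ is arbitrary, the integral is $o_p(1)$. We conclude that

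$$\|S_n^*-G_n^F\|=o_p(1). \tag{A.9}$$

The process $G_n^F$ depends only on the $U_i$ and is therefore independent of $\mathcal Y_n$. Using outer expectations where necessary, the left side of (3.1) is at most

$$E\big[\,2\wedge\|S_n^*-G_n^F\|\ \big|\ \mathcal Y_n\big]+\sup_{\phi\in BL_1}\big|E\phi(G_n^F)-E\phi(G)\big| .$$

The first term tends to zero in mean by (A.9). For the second, $G_n^F$ converges weakly to the tight process $G$, as shown in the proof of Theorem 2.3. Weak convergence to a tight limit implies convergence of expectations uniformly over $BL_1$ [van der Vaart and Wellner (1996), section 1.12], so this term tends to zero as well. □
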